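# A Threshold for the Agreement of Geodesic and Euclidean Classification on Random Similarity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geodesic classification problem replaces Euclidean convex hulls by shortest-path hulls in a similarity graph. We ask whether it recovers Euclidean classification as the number of points grows. We take a Poisson sample of intensity $n$ in the unit ball of $\mathbb R^d$, $d\ge3$, and join points at distance at most $r$, where $n^{-1/d+\kappa}\le r\le n^{-\kappa}$ for a fixed $\kappa>0$. A random constant fraction of the points is left unclassified. When edges are weighted by their lengths, the answer changes within a polylogarithmic factor of
$$r_c=n^{-(d+1)/(3d^2-2d+1)}.$$
Above this window, with high probability and for every coloring of the samples, the geodesic and Euclidean classification polytopes are at $\ell_1$ distance $o(n)$. Below it, every feasible solution discards all but $o(n)$ samples of one class, although graph distances still converge to Euclidean distances. Without weights, this degeneration occurs throughout the stated range of $r$.

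**Keywords:** classification. geodesic convexity. random geometric graphs. thresholds.

## 1 Introduction

A classical way of learning two classes from colored points is to discard a few outliers so that the convex hulls of the two colors become disjoint. Araújo, Campêlo, Corrêa, and Labbé [4, 5] carried this method over to graphs. In their *2-class geodesic classification problem* (2-GC), the objects are the vertices of a similarity graph, and hulls are formed by repeatedly adding shortest paths. Their standard example of a similarity graph joins points of a Euclidean space that are close to each other. They also allow edge weights in the definition of path length.

Small examples in [5] show that the geodesic and Euclidean problems can differ on the same points. It is natural to ask whether the difference disappears when data are plentiful. There is reason to expect so, because shortest paths in dense neighborhood graphs approximate the underlying geodesics [1, 6]. Convergence of rescaled distances is also known for unweighted graphs [9], even on manifolds and down to the percolation threshold [10]. For unweighted nearest-neighbor graphs, the limit is distorted by the sampling density [3].

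These results do not determine hulls. A hull is the outcome of arbitrarily many rounds of adding shortest paths, and small errors may accumulate. The closest work on hulls known to us is that of Marc and Šubelj [12], who observed their abrupt growth in Erdős–Rényi graphs and in empirical networks. Geodesic convexity of the classes is an assumption in [14]. Convex envelopes of functions are recovered from random geometric graphs in [8], by means of a game rather than shortest paths.

We answer the question for a Poisson sample of intensity $n$ in the unit ball of $\mathbb R^d$, $d\ge 3$, with connection radius $n^{-1/d+\kappa}\le r\le n^{-\kappa}$. Let the edges be weighted by their lengths and fix $\varepsilon>0$. With high probability, there is a set of $o(n)$ exceptional vertices such that the following statements hold for all vertex sets $S$ simultaneously.

1. The geodesic hull of $S$ contains every non-exceptional vertex lying at depth at least $\varepsilon$ in $\operatorname{conv}(S)$ (Theorem 7).
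2. If $r\ge r_c\log^5 n$, the geodesic hull of $S$ stays within distance $\varepsilon$ of $\operatorname{conv}(S)$ (Theorem 8).
3. If $r\le r_c/\log^2 n$ and $\operatorname{conv}(S)$ contains a ball of radius $\varepsilon$, the geodesic hull of $S$ contains every non-exceptional vertex (Theorem 10).

Without weights, every convex set with at least $\varepsilon n$ vertices is almost the whole graph (Proposition 11). When a random constant fraction of the vertices is unclassified, these results determine the polytope of [5] up to $\ell_1$ distance $o(n)$, except for weighted graphs inside the polylogarithmic window (Theorem 12).

The threshold is far above the connectivity radius. For $d=3$ we have $r_c=n^{-2/11}$, which corresponds to average degree of order $n^{5/11}$. The exponent of the critical degree tends to $2/3$ as $d$ grows.

Two general ideas are borrowed. In Section 3 we describe part of an arbitrary convex set by a small fingerprint in order to take a union bound, in the spirit of the container method [13]. In Section 4 we identify a critical size beyond which a ball keeps growing, as with critical droplets in bootstrap percolation [2].

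Section 2 introduces the model and the basic estimates. Section 3 bounds hulls from the inside, and Section 4 establishes the threshold. The polytope is treated in Section 5, and Section 6 contains concluding remarks.

## 2 Geodesic Classification on Random Similarity Graphs

### 2.1 Linear Separability

Let $G=(V,E)$ be a connected graph with positive edge lengths and distance function $\delta$. A *geodesic* is a shortest path. A set $C\subseteq V$ is *convex* if it contains every geodesic between two of its vertices, and $H[S]$ is the smallest convex set containing $S$. For subsets of $\mathbb R^d$, convexity has its usual meaning. The vertices are partitioned into blue samples $V_B$, red samples $V_R$, and neutral vertices $V_N$.

**Definition 1** ([4, 5])**.** *A pair $(A_B\subseteq V_B,\ A_R\subseteq V_R)$ is* linearly separable *if the sets $H[A_B]\cap A_R$, $H[A_R]\cap A_B$, and $H[A_B]\cap H[A_R]\cap V_N$ are all empty.*

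The samples outside $A_B\cup A_R$ are the *outliers*. The polytope $P_1$ of [5] is the convex hull of the incidence vectors of the outlier sets of linearly separable pairs.

### 2.2 The Random Model

Throughout the paper, $d\ge3$ and $\kappa>0$ are fixed and $n^{-1/d+\kappa}\le r\le n^{-\kappa}$. We rescale the model by $1/r$. Thus $V$ is a Poisson process of intensity $\lambda=nr^d$ in the ball $\Omega=\mathcal B(0,\Lambda)$, where $\Lambda=1/r$, and vertices at distance at most $1$ are adjacent. Both $\lambda$ and $\Lambda$ exceed a fixed positive power of $n$. Unless stated otherwise, the edge $uv$ has length $|u-v|$.

We write $L=\log n$ and
$$t=\lambda^{-\frac1{d-1}},\qquad \theta=tL^2,\qquad \tau=\lambda^{-\frac4{3(d-1)}},\qquad \sigma=\lambda^{-\frac2{2d-1}},\qquad \rho_*=\lambda^{\frac{d+1}{(d-1)(2d-1)}}.$$
Direct calculation gives
$$\lambda t^{d-1}=1,\qquad \lambda t^{2d}\rho_*^{2d-1}=1,\qquad \rho_*/\Lambda=(r/r_c)^{\mu},\quad \mu=\frac{3d^2-2d+1}{(d-1)(2d-1)}>1, \tag{1}$$
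and
$$t/\sigma,\quad \sigma/(t\rho_*)^2,\quad t\rho_*\quad\text{are negative powers of }\lambda. \tag{2}$$
A vertex is *regular* if no other vertex lies within distance $\sigma$ of it. The irregular vertices are the exceptional ones of the introduction.

We write $f\lesssim g$ for $f=O(g)$, and $f\lessapprox g$ for $f\le L^{O(1)}g$. Constants depend only on $d$ and on previously chosen constants, but never on $\varepsilon$. We assume that $n$ is large in terms of all fixed parameters, and "w.h.p." means with probability tending to $1$.

We use two standard facts on Poisson processes [11]. By the Mecke formula, expected numbers of vertices with a given property can be computed by inserting deterministic points into the process. By the Harris inequality, increasing events are positively correlated.

### 2.3 Basic Estimates

**Lemma 2.** *There is a constant $c>0$ such that, for every fixed $K_0$, the following hold w.h.p.*

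*(i) Every convex $Q\subseteq\Omega$ satisfies $c\lambda\operatorname{vol}(Q)-O(L)\le|V\cap Q|\lesssim\lambda\operatorname{vol}(Q)+L$.*

*(ii) Every unit ball contains $\lessapprox\lambda^{1-1/(2d-1)}$ irregular vertices. In particular, there are $o(n)$ irregular vertices.*

*(iii) For every $x\in\Omega$ and $k\in\{2,3\}$, there are $\lessapprox\lambda^{(4-k)/3}$ $k$-tuples of distinct vertices that lie at distances in $[1/2,2]$ from $x$ and within $K_0\tau$ of a common line through $x$.*

*Proof.* Ellipsoids have bounded VC dimension. By the relative Vapnik–Chervonenkis inequalities [7, Section 5], w.h.p. the number of vertices in every ellipsoid lies between a constant fraction and a constant multiple of its expectation, up to an additive $O(L)$. John's theorem places a convex body between two ellipsoids of comparable volume. This proves (i).

Now consider $m$ disjoint sets, each of volume at most $p/\lambda$, where $p\le1$. By Chernoff's bound, at most $2mp^k$ of them contain $k$ or more vertices, except with probability $\exp(-mp^k/3)$.

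For (ii), use $2^d$ shifted grids of side $4\sigma$, so that any two points within distance $\sigma$ share a cell. In a ball of radius $2$ we have $m\asymp\sigma^{-d}$ and $p\asymp\lambda\sigma^d$. Hence $mp^2\asymp\lambda^{1-1/(2d-1)}$.

For (iii), we may take the apex $x$ in a grid of mesh $\tau$, after slightly enlarging the range of distances and the constant $K_0$. Each tuple then lies in one member of a fixed family of $O(\tau^{-(d-1)})$ double cones with apex $x$, angle $O(\tau)$, and radius $3$. This family splits into $O(1)$ subfamilies whose cones meet only at $x$. Here $m\asymp\lambda^{4/3}$ and $p\asymp\lambda^{-1/3}$.

In both cases, each cell or cone contains $O(L)$ vertices by (i). A union bound over polynomially many locations completes the proof. □

We repeatedly use an elementary property of ellipsoids. If $|u-v|\asymp1$, $a\le1$, and $|x-u|+|x-v|\le|u-v|+O(a^2)$, then $x$ is within $O(a)$ of the segment $[u,v]$.

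**Lemma 3.** *W.h.p., $\delta(u,v)\le(1+\theta^2)|u-v|$ for all $u,v\in V$. Consequently, if $C$ is convex, $u,v\in C$, and $p\in[u,v]$, then*
$$\text{some }q\in[u,v]\text{ with }|q-p|\le\tfrac12\text{ is within }\theta|u-v|\text{ of a vertex of }C. \tag{3}$$

*Proof.* We may assume $|u-v|>1$. Divide $[u,v]$ into equal pieces of length in $[1/4,1/2]$. Around each interior division point, take a cylinder along the segment, of length $1/10$ and radius $tL$.

Each cylinder meets $\Omega$ in volume $\gtrsim(tL)^{d-1}$. Indeed, the intersection contains $(1-\beta)I+\beta\Omega$, where $I$ is the middle half of the axis and $\beta=tL/(10\Lambda)$. By Lemma 2(i), each cylinder therefore contains a vertex. These vertices give a path from $u$ to $v$ of length $(1+O(t^2L^2))|u-v|$, which proves the first assertion.

It follows that every vertex of a geodesic is within $\theta|u-v|$ of $[u,v]$. The nearest-point projections onto $[u,v]$ of consecutive vertices are at most $1$ apart. This gives (3). □

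From now on, deterministic arguments take place on the events of Lemmas 2 and 3. Probabilities are computed without conditioning on these events.

## 3 An Inner Bound for Geodesic Hulls

We show that a convex set $C$ contains all regular vertices deep inside $\operatorname{conv}(C)$. The difficulty is that $C$ may depend arbitrarily on $V$. We first show that $C$ meets many thin cylinders. We then find regions with short descriptions whose vertices almost all belong to $C$, and finally enlarge these regions.

### 3.1 Thin Cylinders

For a unit vector $e$, let
$$Z(p,e,a)=\{p+ze+y:\ |z|\le a+\tfrac12,\ y\perp e,\ |y|\le a\}.$$
We call $C$ *$a$-dense* on a region if it meets $Z(p,e,a)$ for every $p$ in the region and every $e$.

**Lemma 4.** *There is a constant $K_1$ with the following property. If $C$ is convex and $\mathcal B(w,\varepsilon\Lambda)\subseteq\operatorname{conv}(C)$, then $C$ is $K_1\theta$-dense on $\mathcal B(w,\varepsilon\Lambda/2)$.*

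*Proof.* By Carathéodory's theorem, each point of $\operatorname{conv}(C)$ is reached from a vertex of $C$ by $d$ successive moves along segments toward vertices of $C$. We follow these moves using (3). This shows that $C$ is $a_0$-dense on $\operatorname{conv}(C)$, with $a_0=d(2\theta\Lambda+1)$.

We claim that, for $a\ge K_1\theta$, $a$-density on a ball implies $a/2$-density on the concentric ball whose radius is smaller by $O(a+1)$. Applying the claim $O(L)$ times reduces the radius by $O(a_0+L)=o(\Lambda)$, which proves the lemma.

To prove the claim, move $p$ to the origin and let $\pi$ be the projection onto $e^\perp$. Put $b=M(a+1)$, where $M\ge10$ is a constant to be chosen. The implied constants in the next two paragraphs do not depend on $M$.

Let $g_1,\dots,g_d$ be the vertices of a regular simplex in $e^\perp$, centered at $0$, with inradius $2a$. Choose $z_i\in C\cap Z(g_i+ibe,e,a)$. Then $0\in\operatorname{conv}\{\pi z_1,\dots,\pi z_d\}$. Hence there are points $p_1=z_1$ and $p_i=(1-s_i)p_{i-1}+s_iz_i$, with $s_i\in[0,1]$, such that $\pi p_d=0$.

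Set $y_1=z_1$. Obtain $y_i\in C$ by applying (3) to the point $(1-s_i)y_{i-1}+s_iz_i$ of $[y_{i-1},z_i]$. Inductively, $y_i$ is within $O(\theta b)$ of $\operatorname{conv}\{z_1,\dots,z_i\}$. The segment $[y_{i-1},z_i]$ therefore has length between $b/2$ and $O(b)$, while its projection has length $O(a+\theta b)$. A displacement of $1/2$ along it changes the projection by $O(a/b+\theta)$. Thus
$$|\pi y_i-\pi p_i|\le|\pi y_{i-1}-\pi p_{i-1}|+O(a/b+\theta b).$$
So $y_d$ is within $O(a/b+\theta b)$ of the axis $\mathbb Re$, and $b/2\le\langle y_d,e\rangle\le2db$. Construct a second such vertex with $-e$ in place of $e$, and apply (3) to these two vertices. We obtain $x\in C$ with
$$|\langle x,e\rangle|\le\tfrac12+O(\theta b),\qquad |\pi x|=O(a/b+\theta b).$$

Both error terms are $O(a/M+\theta Ma+\theta M)$. They are at most $a/2$ if we choose first $M$, then $K_1$, and then $n$ large enough. □

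### 3.2 Regions with Short Descriptions

Let $\Gamma=(\tau/d)\mathbb Z^d\cap\mathcal B(0,2\Lambda)$. For distinct $p,p'\in\Gamma$, consider the segment of length $1/10$ parallel to $[p,p']$ and with the same midpoint. Let $T(p,p')$ be its $\tau$-neighborhood. For vertices $u,v$, define $T(u,v)$ by first rounding $u$ and $v$ to $\Gamma$.

A *tube set* is a union $\bigcup_{p\in P,\,p'\in P'}T(p,p')$, where $P$ and $P'$ are disjoint subsets of $\Gamma$ of size at most $\lambda^{0.7}$. The family of tube sets is deterministic and has $\exp(O(\lambda^{0.7}L))$ members.

**Lemma 5.** *Let $C$ be convex and $K_1\theta$-dense on $\mathcal B(p,2)\subseteq\Omega$. Then there is a tube set $U\subseteq\mathcal B(p,2)$ with $\operatorname{vol}(U)\gtrapprox1$ and $|(V\cap U)\setminus C|\lessapprox\lambda^{2/3}$.*

*Proof.* Fix orthonormal vectors $e,f$. There are $\gtrsim\theta^{-(d-1)}\gtrapprox\lambda$ disjoint cylinders $Z(p+y,e,K_1\theta)$ with $y\perp e$ and $|y|\le0.01$. Choose a vertex of $C$ in each, forming a set $S_1$. Define $S_2$ in the same way with $p+1.3f$ in place of $p$. Then
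$$\lambda\lessapprox|S_i|\lesssim\lambda,\qquad 1.2\le|u-v|\le1.7\quad\text{for }(u,v)\in S_1\times S_2.$$

Suppose that $(u,v)\in S_1\times S_2$ and that $T(u,v)$ contains a vertex $w\notin C$. Then $\langle u,w,v\rangle$ is a path of length $|u-v|+O(\tau^2)$. A geodesic from $u$ to $v$ has an interior vertex $w'$. This vertex belongs to $C$, so it differs from $w$, and it lies within $O(\tau)$ of $[u,v]$. It is at distance at least $1/2$ from one of $u,v$. Applying Lemma 2(iii) with $k=3$ at that endpoint shows that there are $\lessapprox\lambda^{4/3}$ such triples $(u,v,w)$.

For a point $x$, let $N(x)$ count the pairs $(u,v)\in S_1\times S_2$ with $x\in T(u,v)$. Lemma 2(iii) with $k=2$ gives $N(x)\lessapprox\lambda^{2/3}$. On the other hand,
$$\int N(x)\,dx\asymp|S_1||S_2|\tau^{d-1}\gtrapprox\lambda^{2/3}.$$
Given $x$ and one member of such a pair, the other lies in a cylinder of radius $O(\tau)$ and bounded length. By Lemma 2(i), the graph formed by these pairs has maximum degree $O(L)$. It therefore has a matching of size $\gtrsim N(x)/L$.

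Keep each vertex of $S_1\cup S_2$ independently with probability $\lambda^{-1/3}$. Let $U$ be the union of the sets $T(u,v)$ over the pairs in $S_1\times S_2$ with both ends kept. Using the matching, we get
$$\Pr(x\in U)\gtrsim\min\{1,\lambda^{-2/3}N(x)/L\}\gtrapprox\lambda^{-2/3}N(x).$$
Thus $\mathbb E\operatorname{vol}(U)\gtrapprox1$. Since $\operatorname{vol}(U)=O(1)$, the volume is at least half of its expectation with probability $\gtrapprox1$.

The expected number of kept vertices and the expected size of $(V\cap U)\setminus C$ are both $\lessapprox\lambda^{2/3}$. Markov's inequality, with a sufficiently large power of $L$, now yields an outcome with all the required properties. □

### 3.3 Joins

Fix an integer $K\ge3$ and let $\zeta=\lambda^{-1/(20d^2)}$. For a measurable set $U$, let $\ell_U(x,e)$ be the length of $\{s\in[2,K]:x+se\in U\}$. Define
$$J_U(x)=\int_{S^{d-1}}\ell_U(x,e)\,\ell_U(x,-e)\,de,\qquad \Phi(U)=\{x:J_U(x)\ge\zeta\}.$$
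Note that $\Phi(U)\subseteq\operatorname{conv}(U)$. We say that $C$ *absorbs* $U$ if $|(V\cap U)\setminus C|\le\lambda^{1-1/(3d)}$.

**Lemma 6.** *Let $\mathcal U$ be a deterministic family of at most $\exp(\lambda^{3/4})$ measurable sets. W.h.p., whenever a convex set $C$ absorbs some $U\in\mathcal U$, it contains every regular vertex $x\in\Phi(U)$ with $\mathcal B(x,K+2)\subseteq\Omega$.*

*Proof.* Fix $U$ and such a point $x\in\Phi(U)$. Insert $x$ into the process and take it as the origin. Put $s_0=\zeta^4$.

Average the integrand of $J_U(x)$ over spherical caps of radius $t$. The average is $\gtrsim\zeta$ on a set of directions of measure $\gtrsim\zeta$. From this set, choose $\gtrsim\zeta\lambda s_0^{d-1}$ directions $e_i$ whose lines make pairwise angles at least $t/s_0$. Consider the two cones of angle $t$ around $e_i$ and $-e_i$, restricted to distances in $[2,K]$. Since $\ell_U\le K$, each of them meets $U$ in volume $\gtrsim\zeta/\lambda$.

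For a given $i$, write points as $ze_i+y$ with $y\perp e_i$. Let $T_i=\{|z|\le K+1,\ |y|\le K_2t\}$, where $K_2\ge K$ is a constant chosen below. The cylinders $T_i$ are pairwise disjoint outside a ball $\mathcal B_0=\mathcal B(0,O(s_0))$. Call $i$ *successful* if the following hold:

(a) each of the two cones contains a vertex of $U$;

(b) each cylinder $\{j/10\le\pm z\le(j+1)/10,\ |y|\le t\}$, for $6\le j\le10K$, contains a vertex;

(c) $T_i\setminus\mathcal B_0$ contains no vertex with $|z|<0.6$.

The events in (a) and (b) are increasing, and (c) concerns a disjoint region of volume $O(1/\lambda)$. By the Harris inequality, $i$ is successful with probability $\gtrsim\zeta^2$. Different indices are independent. Put
$$F=\zeta^3\lambda s_0^{d-1}\ge\lambda^{1-1/(5d)}.$$
Then there are $\gtrsim F$ successful indices, except with probability $\exp(-cF)$ for a constant $c>0$. By the Mecke formula and a union bound over $\mathcal U$, w.h.p. this holds for all $U$ and all relevant vertices $x$.

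Call $i$ *blocked* if $T_i\cap\mathcal B_0$ contains a vertex other than $x$. A vertex at distance $a\lesssim s_0$ from $x$ blocks $O((s_0/a)^{d-1})$ indices. Suppose that $x$ is regular. Summing over dyadic distances $a\ge\sigma$ and using Lemma 2(i), we find that the number of blocked indices is
$$\lesssim\sum_a(\lambda a^d+L)(s_0/a)^{d-1}\lesssim\lambda s_0^{d-1}\bigl(s_0+L\lambda^{-1/(2d-1)}\bigr)=o(F).$$
Different indices provide different vertices in (a), and only $o(F)$ vertices of $U$ are missing from $C$. Hence some successful, unblocked index $i$ provides vertices $u,v\in C$, one in each cone.

Use $x$ and vertices from the cylinders in (b) with even $j$. They give a path from $u$ to $v$ whose steps advance by between $0.1$ and $0.7$ along the axis, and by $O(t)$ transversally. Its length is $|u-v|+O(t^2)$, with a constant independent of $K_2$. So every geodesic from $u$ to $v$ lies in $T_i$ if $K_2$ is large enough. Such a geodesic has a vertex with $|z|\le1/2$, and the only such vertex in $T_i$ is $x$. Therefore $x\in C$. □

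**Theorem 7.** *Fix $\varepsilon>0$. W.h.p., for every $S\subseteq V$, the hull $H[S]$ contains every regular vertex $w$ with $\mathcal B(w,\varepsilon\Lambda)\subseteq\operatorname{conv}(S)$.*

*Proof.* Let $D$ be a large integer constant and take $K=3D$. Let $\mathcal U$ consist of all unions of $d+1$ tube sets, together with their first $d$ iterates under $U\mapsto U\cup\Phi(U)$. This family has at most $\exp(\lambda^{3/4})$ members, so Lemma 6 applies.

Put $C=H[S]$. Let $g_0,\dots,g_d$ be the vertices of a regular simplex centered at $w$, with circumradius $D$. Lemmas 4 and 5 provide tube sets $U_i\subseteq\mathcal B(g_i,2)$ of volume at least $\gamma$, where $\gamma\gtrapprox1$. Define
$$U^{0}=\bigcup_iU_i,\qquad U^{j+1}=U^{j}\cup\Phi(U^{j}).$$
These sets lie in $\mathcal B(w,D+2)$. By Lemmas 5, 6, and 2(ii), induction on $j\le d$ shows that $C$ misses $\lessapprox\lambda^{1-1/(2d-1)}$ vertices of $U^j$. Thus $C$ absorbs $U^d$, and it remains to prove that $w\in\Phi(U^d)$.

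Choose independent uniform points $X_i\in U_i$ and $Y\in\mathcal B(w,3)$. For large $D$, all barycentric coordinates of $Y$ with respect to $X_0,\dots,X_d$ are at least $c=1/(2d+2)$. We can therefore write
$$Y_0=X_0,\qquad Y_i=(1-s_i)Y_{i-1}+s_iX_i,\qquad Y_d=Y,\qquad s_i\in[c,1-c].$$
Given the $X_i$, the vector $(s_1,\dots,s_d)$ has bounded density. Hence probabilities are at most a constant times those under the law $\Pr'$, in which this vector is uniform on $[c,1-c]^d$ and independent of the $X_i$.

Under $\Pr'$, the variables $Y_{i-1}$, $X_i$, and $s_i$ are independent. The first two have densities $O(1/\gamma)$; for $Y_{i-1}$ this holds because $X_0$ enters it with coefficient at least $c^d$. Write $Y_i=x$, $X_i=x+ae$, and $Y_{i-1}=x-be$. For large $D$ we have $a,b\in[2,K]$, and
$$dY_{i-1}\,dX_i\,ds_i=(a+b)^{d-2}\,dx\,de\,da\,db.$$
Since $X_i\in U^{i-1}$, it follows that
$$\Pr{}'\bigl(Y_{i-1}\in U^{i-1},\ Y_i\notin U^{i}\bigr)\lesssim\gamma^{-2}\int_{\mathcal B(w,D+2)\setminus\Phi(U^{i-1})}J_{U^{i-1}}(x)\,dx\lesssim\gamma^{-2}\zeta=o(1).$$
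Summing over $i$ shows that $U^d$ covers all but $o(1)$ of the volume of $\mathcal B(w,3)$. Hence $J_{U^d}(w)\gtrsim1$, and so $w\in\Phi(U^d)$. □

## 4 The Threshold

The following calculation is only a guide to the two proofs. A geodesic can leave a ball of radius $\rho$ through a short edge $uw$, followed by an edge of length almost $1$ that returns to the ball. It must turn by an angle of order $1/\rho$, at a cost of order $|u-w|/\rho^2$ in length. Competing paths lose about $t^2$, so the detour is worthwhile when $|u-w|\lesssim s=t^2\rho^2$. For a given $w$, the expected number of suitable vertices $u$ is of order
$$\lambda s^d/\rho=(\rho/\rho_*)^{2d-1}.$$
Thus $\rho_*$ is the critical radius, and the transition occurs when it is comparable to $\Lambda$.

### 4.1 Large Connection Radius

**Theorem 8.** *Suppose that $r\ge r_cL^5$, and fix $\varepsilon>0$. W.h.p., for every nonempty $S\subseteq V$, all vertices of $H[S]$ are within $\varepsilon\Lambda$ of $\operatorname{conv}(S)$.*

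*Proof.* Put $\rho=\rho_*/L^4$, so that $\rho\ge L\Lambda$ by (1). Fix a point $o$ with $|o|=\rho$ and a level $h_0$. Define
$$h(x)=|x-o|^2,\qquad \eta=9\rho^2\theta^2,\qquad k=\lceil L\rceil,\qquad s=12k\eta.$$
By (2), $k\eta=o(1)$. Let $C$ be the smallest vertex set containing $\{v\in V:h(v)\le h_0\}$ and closed under the rule
$$u\in C,\quad |w-u|\le s,\quad h(w)\le h(u)+2\eta\quad\Longrightarrow\quad w\in C. \tag{4}$$

We first show that w.h.p. $h\le h_0+2k\eta$ on $C$. Otherwise, consider a shortest chain of applications of (4) that exceeds this level. It contains $k$ distinct vertices, consecutively within distance $s$, in the shell
$$\Sigma=\{x\in\Omega:h_0<h(x)\le h_0+2k\eta\}.$$
This shell has thickness $O(s/\rho)$, so it meets any ball of radius $s$ in volume $O(s^d/\rho)$. By (1),
$$\lambda s^d/\rho\asymp L^{5d}(\rho/\rho_*)^{2d-1}=L^{4-3d}.$$
The expected number of such sequences is therefore at most $O(n)\,\bigl(O(L^{4-3d})\bigr)^{k-1}=o(1)$.

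Next we show that $C$ is convex. Let $w$ be an interior vertex of a geodesic between $u,v\in C$. Almost surely no three vertices are collinear, so $|u-v|>1$. Put $a=|w-u|$ and $b=|w-v|$, and assume $a\le b$. Then $b>1/2$, and $a+b\le(1+\theta^2)|u-v|$ by Lemma 3. The vector $f=(u-w)/a+(v-w)/b$ satisfies
$$ab|f|^2=(a+b)^2-|u-v|^2\le2\theta^2(a+b)^2.$$
Let $\beta=a/(a+b)$. Expanding $h$ around $w$ and using $|w-o|\le3\rho/2$, we obtain
$$\begin{aligned}(1-\beta)\bigl(h(w)-h(u)\bigr)+\beta\bigl(h(w)-h(v)\bigr)&=-ab-\frac{2ab}{a+b}\langle w-o,f\rangle\\&\le-ab+3\sqrt2\,\rho\theta\sqrt{ab}\\&\le\eta-\frac{ab}2\le\eta-\frac a4.\end{aligned} \tag{5}$$

If $h(w)\le h_0$, then $w\in C$. Otherwise both differences on the left of (5) exceed $-2k\eta$, which gives $a\le4(2k+1)\eta\le s$. Moreover, since $\beta\le a$, inequality (5) yields
$$(1-\beta)\bigl(h(w)-h(u)\bigr)\le\eta-a/4+2k\eta a\le\eta.$$
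As $\beta\le1/2$, we get $h(w)\le h(u)+2\eta$. Hence $w\in C$ by (4).

Now let $e$ be a unit vector and $|z|\le2\Lambda$. Take $o=-\rho e$ and $h_0=\rho^2+2\rho z+\Lambda^2$. Since $h(x)=\rho^2+2\rho\langle x,e\rangle+|x|^2$, the resulting convex set satisfies
$$V\cap\{\langle x,e\rangle\le z\}\ \subseteq\ C\ \subseteq\ \{\langle x,e\rangle\le z+\Lambda/L\}.$$
W.h.p. this holds for all $(e,z/\Lambda)$ in a fixed finite net. Choose the net fine enough in terms of $\varepsilon$. Then every point of $\Omega$ at distance more than $\varepsilon\Lambda$ from $\operatorname{conv}(S)$ is separated from $S$, with margin $\varepsilon\Lambda/2$, by one of these halfspaces. Such a point does not belong to $H[S]$. □

### 4.2 Small Connection Radius

**Lemma 9.** *Let $\mathcal B_0$ be a deterministic closed ball in the interior of $\Omega$, of radius at least $\rho=\rho_*L$. W.h.p., the hull of the regular vertices in $\mathcal B_0$ contains every regular vertex.*

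*Proof.* The balls $\mathcal B_\xi=(1-\xi)\mathcal B_0+\xi\Omega$, $0\le\xi\le1$, are strictly nested. Each $w\in\Omega\setminus\mathcal B_0$ lies on the boundary of exactly one of them. We show that w.h.p. every regular vertex $w\notin\mathcal B_0$ lies on a geodesic between two regular vertices in the interior of that ball. The lemma then follows by induction on the vertices in order of $\xi$. By the Mecke formula, it suffices to fix $w$ and bound the failure probability by $\exp(-cL^2)$ for a constant $c>0$.

Take $w$ as the origin, let $\nu$ be the inner unit normal of the ball at $w$, and put
$$\phi=1/\rho,\qquad s=t^2\rho^2.$$
Every $x$ with $0<|x|\le1$ and $\langle x,\nu\rangle\ge\phi|x|$ lies in the interior of the ball. By (2), $s=o(1)$ and $t\le\phi$.

Let $m=\lceil L^2\rceil$. Since $d\ge3$, there are unit vectors $e_1,\dots,e_m\perp\nu$ whose lines make pairwise angles at least $\pi/m$. Let $W_j$ consist of the points outside $\mathcal B(0,\sigma)$ that make an angle less than $1/m$ with the line $\mathbb Re_j$. The sets $W_j$ are disjoint. We perform one trial in each.

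Let $U_j$ be the set of points $u$ with
$$s/2\le|u|\le s,\qquad \phi\le\langle u/|u|,\nu\rangle\le2\phi,\qquad \angle(u,e_j)\le1/(10m).$$
By (1), $\lambda\operatorname{vol}(U_j)\asymp\lambda s^d\phi\,m^{-(d-2)}\asymp L^3$. Replace $U_j$ by a subset of volume $1/\lambda$.

For $u\in U_j$, let $Y(u)$ be the set of points $v$ with
$$1-s/4\le|v|\le1,\qquad \langle v/|v|,\nu\rangle\ge\phi,\qquad \angle(v,-u)\le10\phi.$$
Then $\lambda\operatorname{vol}(Y(u))\asymp\lambda s\phi^{d-1}=(\phi/t)^{d-3}\ge1$. By narrowing the range of $|v|$, we arrange that $\lambda\operatorname{vol}(Y(u))\asymp1$. The sets $U_j$ and $Y(u)$ are disjoint and lie in the interior of the ball.

For such $u$ and $v$,
$$0\le|u|+|v|-|u-v|=O(s\phi^2)=O(t^2).$$
Since $|u|+|v|\ge1+s/4$ and $t^2=o(s)$, we have $|u-v|>1$. The ellipsoid
$$Q=\{x:|x-u|+|x-v|\le|u|+|v|\}$$
contains the origin and lies within $O(t)$ of $[u,v]$, so its volume is $O(1/\lambda)$. The direction of $[u,v]$ is within $1/(10m)+O(\phi)$ of the line $\mathbb Re_j$. By (2), both $t/\sigma$ and $\sigma/s$ are $o(1/m)$. Consequently, the set
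$$Q'=\bigl(Q\setminus\mathcal B(0,\sigma)\bigr)\cup\mathcal B(u,\sigma)\cup\mathcal B(v,\sigma)$$
lies in $W_j$, as do $U_j$ and $Y(u)$. Its volume is $O(1/\lambda)$.

Trial $j$ succeeds if $U_j$ contains exactly one vertex $u$, the set $Y(u)$ contains exactly one vertex $v$, and $Q'$ contains no further vertex. Exposing these regions in order shows that the success probability is bounded below by a positive constant. The trials are independent, so all of them fail with probability at most $\exp(-cL^2)$.

Suppose that a trial succeeds and $w$ is regular. Then $u$ and $v$ are regular, and $u,w,v$ are the only vertices in $Q$. Every path from $u$ to $v$ of length at most $|u|+|v|$ has all its vertices in $Q$. Since $uv$ is not an edge, $\langle u,w,v\rangle$ is a geodesic. □

**Theorem 10.** *Suppose that $r\le r_c/L^2$, and fix $\varepsilon>0$. W.h.p., for every $S\subseteq V$ such that $\operatorname{conv}(S)$ contains a ball of radius $\varepsilon\Lambda$, the hull $H[S]$ contains every regular vertex.*

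*Proof.* By Theorem 7, $H[S]$ contains all regular vertices of some ball of radius $\varepsilon\Lambda/2$ in $\Omega$. The interior of this ball contains a member of a deterministic family of balls of radius $\varepsilon\Lambda/4$, whose size depends only on $d$ and $\varepsilon$. By (1), $\rho_*L\le\Lambda/L$. Thus Lemma 9 applies to all members of the family. □

In this regime, $d+1$ vertices spanning a simplex of inradius $\varepsilon\Lambda$ already generate all but $o(n)$ vertices. Nevertheless, by Lemma 3, all distances are correct up to a factor $1+o(1)$.

### 4.3 Unweighted Similarity Graphs

**Proposition 11.** *Give every edge length $1$, and fix $\varepsilon>0$. W.h.p., every convex set $C$ with $|C|\ge\varepsilon n$ contains all vertices of $\mathcal B(0,\Lambda-2)$.*

*Proof.* By Lemma 2(i), every ball of fixed radius in $\Omega$ contains a vertex. The same lemma shows that $C$ has $\gtrsim\varepsilon\lambda$ vertices in some ball $\mathcal B(p,1)$ with $\mathcal B(p,20)\subseteq\Omega$. Since $C$ is connected and $\lambda=o(n)$, it also contains a vertex $u$ with $5\le|u-p|\le6$.

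Fix $\xi\in(0,0.01)$, small in terms of $\varepsilon$. Only $O(\xi\lambda)$ vertices of $\mathcal B(p,1)$ have a distance from $u$ within $\xi$ of an integer. So there are $v\in C$ and $k\in\{5,6,7\}$ with
$$k-1+\xi\le|u-v|\le k-\xi.$$
Every path from $u$ to $v$ has at least $k$ edges.

Subdivide $[u,v]$ into $k$ pieces in two ways. In the first, the initial piece has length $1-3\xi/4$. In the second, the two initial pieces have length $1-\xi/8$. In both, the remaining pieces are equal. Replacing the division points by vertices within distance $\xi/100$ produces two geodesics. Take the first interior vertex of the first geodesic and the second interior vertex of the other. These are vertices $x,y\in C$ with $1<|x-y|\le1.1$. We call such a pair *good*.

All common neighbors of a good pair belong to $C$. They include all vertices within $0.4$ of its midpoint $q$. Let $q'\in\mathcal B(q,0.1)\cap\mathcal B(0,\Lambda-2)$, and let $f\perp x-y$ be a unit vector. Choose vertices within $0.01$ of $q'+0.52f$ and $q'-0.52f$. They are common neighbors of $x$ and $y$, and they form a good pair with midpoint within $0.01$ of $q'$.

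Moving $q'$ along a fixed segment in steps of at most $0.09$, we reach any point of $\mathcal B(0,\Lambda-2)$. □

## 5 The Classification Polytope

Fix $p\in(0,1)$ and declare each vertex neutral independently with probability $p$. The other vertices may be colored arbitrarily, with full knowledge of the graph.

We compare $P_1$ with two other convex hulls of outlier vectors. The *Euclidean polytope* $P_{\rm Euc}$ comes from the pairs with $\operatorname{conv}(A_B)\cap\operatorname{conv}(A_R)=\emptyset$. The *trivial polytope* $P_{\rm triv}$ comes from the pairs in which $A_B$ or $A_R$ is empty. Let $\operatorname{dist}$ denote Hausdorff distance in the $\ell_1$ norm.

**Theorem 12.** *In the model of Section 2.2, the following hold w.h.p., uniformly over all colorings.*

1. *With Euclidean edge lengths and $r\ge r_c\log^5n$, we have $\operatorname{dist}(P_1,P_{\rm Euc})=o(n)$.*
2. *With Euclidean edge lengths and $r\le r_c/\log^2n$, or with unit edge lengths and any $r$ in the range of the model, every linearly separable pair satisfies $\min\{|A_B|,|A_R|\}=o(n)$. Consequently, $\operatorname{dist}(P_1,P_{\rm triv})=o(n)$, and the minimum number of outliers is $\min\{|V_B|,|V_R|\}-o(n)$.*

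*Proof.* It suffices to prove bounds of $O(\varepsilon n)$ for each fixed $\varepsilon>0$. It also suffices to compare the integer points that generate the polytopes.

We use two observations. First, w.h.p. every ball of radius $\varepsilon\Lambda$ in $\Omega$ contains a regular neutral vertex. Indeed, it contains linearly many neutral vertices, while only $o(n)$ vertices are irregular. Second, for every convex $Q\subseteq\Omega$, only $O(\varepsilon n)$ vertices are within $2\varepsilon\Lambda$ of its boundary. This follows from Lemma 2(i), since the relevant region is covered by grid cubes of diameter $\varepsilon\Lambda$ and total volume $O(\varepsilon\Lambda^d)$.

For a pair $(A_B,A_R)$, define the convex set
$$Q_B=\{x:\mathcal B(x,2\varepsilon\Lambda)\subseteq\operatorname{conv}(A_B)\},$$
and define $Q_R$ similarly. By the second observation, $A_B\setminus Q_B$ and $A_R\setminus Q_R$ have $O(\varepsilon n)$ elements.

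For part 1, start with a pair whose Euclidean hulls are disjoint, and take a separating hyperplane. Discard the $O(\varepsilon n)$ samples within $2\varepsilon\Lambda$ of it. By Theorem 8, the geodesic hulls of the remaining sets are disjoint, so the new pair is linearly separable.

Conversely, let $(A_B,A_R)$ be linearly separable. If $x\in Q_B\cap Q_R$, then a regular neutral vertex in $\mathcal B(x,\varepsilon\Lambda)$ belongs to both geodesic hulls by Theorem 7. This contradicts Definition 1. Hence $A_B\cap Q_B$ and $A_R\cap Q_R$ have disjoint Euclidean hulls, and passing to them creates only $O(\varepsilon n)$ further outliers.

For part 2, let $(A_B,A_R)$ be linearly separable, and first consider Euclidean lengths. If $Q_B$ and $Q_R$ were both nonempty, Theorem 10 would place every regular neutral vertex in both hulls. So one of them is empty, and the corresponding class retains $O(\varepsilon n)$ samples. With unit lengths, Proposition 11 shows in the same way that one class retains fewer than $\varepsilon n$ samples.

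Finally, $P_{\rm triv}\subseteq P_1$, which gives the remaining assertions. □

For example, color the samples according to the sides of a hyperplane through the center of $\Omega$. The Euclidean problem then has a solution without outliers. Under the hypotheses of part 1, the geodesic optimum discards a vanishing fraction of the samples. Under those of part 2, it discards asymptotically half of them.

## 6 Concluding Remarks

For the random similarity graphs considered here, geodesic classification approximates Euclidean classification when edges carry their lengths and the connection radius is above a polylogarithmic window around $r_c$. Below the window, or without weights, it is asymptotically no better than keeping the larger class. Convergence of shortest-path distances is therefore not enough to justify replacing one convexity by the other.

Several questions remain. We have not determined the behavior inside the window, nor have we treated nonuniform densities or the nearest-neighbor graphs often used in practice. The plane is also open. The formula for $r_c$ suggests the threshold $n^{-1/3}$ there, but the proof of Lemma 9 needs many distinct tangent directions at a boundary point, and the plane has only one.
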